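\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ab}{\mathbf a}
\newcommand{\xb}{\mathbf x}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\nb}{\mathbf n}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\regret}{\mathbf{Regret}}
\newcommand{\la}{\langle}
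\newcommand{\ra}{\rangle}

\title{A Short Proof of the Regret Bound for\\ Linear Contextual Bandits with Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Zhao, Zhou and Gu (2021): without knowing the corruption level $C$, their algorithm Multi-level weighted OFUL has regret $\tilde O(C^2d\sqrt{\sum_t\sigma_t^2}+C^2R\sqrt{dT})$. We give a short proof for the unchanged algorithm that quotes no concentration theorem and no lemma from the bandit literature. Its ingredients are (1) one error bound for all estimators, obtained from the convexity of $\cosh\sqrt x$ and Markov's inequality, (2) one pathwise regret bound in terms of the two highest unreliable levels, and (3) a covariance identity that controls these two levels. The proof also covers large corruptions in a single round, which the model allows but the original argument does not handle.
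\end{abstract}

\section{Introduction}

In a corrupted linear contextual bandit, an agent picks actions from changing subsets of $\RR^d$ while an adversary alters the rewards by an unknown total amount. \citet{ZZG} gave a variance-aware algorithm for this problem. It keeps logarithmically many confidence sets, one for each guess $2^\ell$ of the corruption level, and in each round it acts optimistically on a randomly chosen one.

The proof of their main result (their Theorem~6.1) passes through seven lemmas and rests on three outside results. These are the self-normalized Bernstein inequality of \citet{ZGS}, itself proved by an induction with two uses of Freedman's inequality, the sub-sampling lemma of \citet{LMP}, and the elliptical potential lemma of \citet{APS}. The regret is then summed separately over low and high levels, and each sum is split again over two sets of rounds.

This paper proves the theorem from first principles with three short lemmas. The savings are these.
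\begin{itemize}
\item The Bernstein inequality is replaced by a convexity estimate and Markov's inequality. No stopping time or maximal inequality is needed, and one lemma serves every estimator.
\item All levels obey the same per-round inequality, in terms of the same truncated widths. Only one sum remains, and one use of Cauchy--Schwarz bounds it without splitting the rounds.
\item The level to which the agent is compared is chosen after the run. For the expected regret we therefore need no tail bound on the corruption that a level receives. A covariance identity is enough, and it holds for corruptions of any size.
\end{itemize}

\paragraph{Notation.} Vectors and matrices are set in bold, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\|\xb\|_{\bS}^2=\xb^\top\bS\xb$. Sums over $t$ without limits run over $[T]$. The symbol $\tilde O$ omits factors polylogarithmic in $T$, $1/\delta$ and the norm bounds $A,B$ below.

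\section{Related Work}

\noindent\textbf{Linear Contextual Bandits with Corruptions:}
Sub-sampling over levels is due to \citet{LMP} and was carried to reinforcement learning by \citet{LSSS}. Better dependence on $C$ has since been obtained through model selection \citep{WDZ} and uncertainty weighting \citep{HZZG}; see \citet{KLY} and \citet{TF} for heteroscedastic and heavy-tailed noise. These works analyze other algorithms and do not imply the theorem of \citet{ZZG}, of which we know no second proof. We keep three ideas from the original proof: the triangle inequality for the corruption, the comparison of a low level with a reliable one, and paying for that comparison with the inverse probability of the reliable level. The last two are also familiar from linear Thompson sampling \citep{AG,AL}.

\smallskip
\noindent\textbf{Self-Normalized Concentration:}
Newer Bernstein-type inequalities include those of \citet{Zie}, \citet{MGR} and \citet{Janz}. The $\cosh$ supermartingale behind our Lemma~\ref{lem:error} is that of \citet{MGR}, who derive it from Theorem~3.2 of \citet{Pin}. We prove the case of Pinelis's inequality that we need by a direct convexity argument, related to the one in Lemma~6 of \citet{JS}. Inserting any of these inequalities into the original proof would replace only its first outside result. Our Lemma~\ref{lem:lev} is a form of the usual determinant argument \citep{APS}, and Lemma~\ref{lem:sample} is the usual multiplicative Chernoff argument.

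\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Model.} We work in the model of \citet{ZZG}, with horizon $T\ge2$ and an unknown vector $\bmu^*\in\RR^d$ satisfying $\|\bmu^*\|\le B$. Round $t$ has four steps.
\begin{enumerate}
\item Given the past, the environment fixes a set $\cD_t\subseteq\RR^d$ and a function $\sigma_t(\cdot)\ge0$ on it. Every $\ab\in\cD_t$ has $\|\ab\|\le A$ and $|\la\ab,\bmu^*\ra|\le1$.
\item It draws rewards $r_t'(\ab)=\la\ab,\bmu^*\ra+\epsilon_t(\ab)$ with $|\epsilon_t(\ab)|\le R$. Given everything so far, $\epsilon_t(\ab)$ has mean zero and variance at most $\sigma_t^2(\ab)$.
\item Having seen all this, the adversary replaces $r_t'(\cdot)$ by a function $r_t(\cdot)$.
\item The agent sees $\cD_t$, picks $\ab_t\in\cD_t$ using fresh randomness, and receives $r_t(\ab_t)$ and $\sigma_t:=\sigma_t(\ab_t)$.
\end{enumerate}

\noindent\textbf{Corruption level.} Put $c_t=\sup_{\ab\in\cD_t}|r_t(\ab)-r'_t(\ab)|/(R+1)$. The instance is \emph{$C$-corrupted} if $\sum_tc_t\le C$ almost surely.

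\smallskip
\noindent\textbf{Regret.} Let $\reg_t=\max_{\ab\in\cD_t}\la\ab-\ab_t,\bmu^*\ra\in[0,2]$. The realized regret is $\cR_T=\sum_t\reg_t$, and the quantity analyzed by \citet{ZZG} is $\regret(T)=\EE\,\cR_T$. As usual, maxima are assumed to be attained, and ties are broken by a fixed measurable rule.

\section{The Algorithm for Unknown Corruption Level}\label{sec:alg}

We restate Multi-level weighted OFUL \citep[Algorithm~2]{ZZG} with $\lambda=1/B^2$ and $\delta\in(0,1)$. There are $L=\lceil\log_22T\rceil$ levels. In round $t$ the agent draws a level $f(t)\in[L]$, independently of everything so far, with probabilities $p_\ell=2^{-\ell}$ for $\ell\ge2$ and $p_1=1/2+2^{-L}$.

\smallskip
\noindent\textbf{Estimators.} Each level has an estimator built from its own rounds. A global estimator, to which we give the index $0$, uses all rounds. Let $\chi_{t,0}=1$, let $\chi_{t,\ell}$ be the indicator of $f(t)=\ell$ for $\ell\in[L]$, and let $\bar\sigma_t=\max\{\sigma_t,(R+1)/\sqrt d\}$. For $0\le\ell\le L$ set
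\[
\xb_{t,\ell}=\frac{\chi_{t,\ell}\,\ab_t}{\bar\sigma_t},\qquad
\bS_{t,\ell}=\lambda\mathbf I+\sum_{s<t}\xb_{s,\ell}\xb_{s,\ell}^\top,\qquad
\bmu_{t,\ell}=\bS_{t,\ell}^{-1}\sum_{s<t}\frac{r_s(\ab_s)}{\bar\sigma_s}\,\xb_{s,\ell}.
\]

\noindent\textbf{Confidence sets.} With $\Lambda_t=\log\big(1+tA^2/((R+1)^2\lambda)\big)$, define for $\ell\in[L]$
\begin{align*}
\beta_{t,\ell}&=8\sqrt{d\Lambda_t\log(4t^2/\delta)}+4\sqrt d\log(4t^2/\delta)+2^\ell\sqrt d+1,\\
\gamma_{t,\ell}&=8\sqrt{d\Lambda_t\log(8t^2T/\delta)}+4\sqrt d\log(8t^2T/\delta)+\big(\log(2\ell^2/\delta)+3\big)\sqrt d+1,\\
\cC'_{t,\ell}&=\big\{\bmu:\ \|\bmu-\bmu_{t,0}\|_{\bS_{t,0}}\le\beta_{t,\ell},\ \ \|\bmu-\bmu_{t,\ell}\|_{\bS_{t,\ell}}\le\gamma_{t,\ell}\big\}.
\end{align*}
Then $\cC_{t,\ell}$ is the first nonempty set among $\cC'_{t,\ell},\dots,\cC'_{t,L}$. If all are empty, any convention may be used.

\smallskip
\noindent\textbf{Action selection.} Let $(\ab_{t,\ell},\bth_{t,\ell})$ maximize $\la\ab,\bth\ra$ over $\cD_t\times\cC_{t,\ell}$. The agent plays $\ab_t=\ab_{t,f(t)}$.

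\section{Main Results}

Write
\[
G=d\sqrt{\textstyle\sum_t\sigma_t^2}+(R+1)\sqrt{dT},\qquad
\kappa=\frac{\gamma_{T,L}}{\sqrt d}=O\big(\Lambda_T+\log(T/\delta)\big),\qquad \bar C=C+\kappa .
\]

\begin{theorem}\label{thm:main}
On every $C$-corrupted instance, the algorithm of Section~\ref{sec:alg} satisfies the following.
\begin{enumerate}
\item[(a)] $\EE[\cR_T/G]\le257\,\kappa L^2\bar C^2$.
\item[(b)] If $c_t\le2$ for all $t$, then $\cR_T\le64\,\kappa\bar C^2G$ with probability at least $1-\delta L/T\ge1-\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~6.1 of \citet{ZZG} assumes $C,R=\Omega(1)$, so that $\bar C=\tilde O(C)$ and $R+1=O(R)$. It asserts that, with probability $1-3\delta$,
\[
\regret(T)=\tilde O\Big(C^2d\sqrt{\textstyle\sum_t\sigma_t^2}+C^2R\sqrt{dT}\Big).
\]
The left side is an expectation, and their proof treats $\sum_t\sigma_t^2$ as a constant. Part (a) gives this bound under the same hypotheses and with no exceptional event. If the variances are random, any almost sure bound on their sum may be used.
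\end{remark}

\begin{remark}\label{rem:realized}
One may also read their statement as a bound on the realized regret in terms of the realized variances. For fixed $\delta$ this follows from (a) by Markov's inequality, and (b) gives it with polylogarithmic dependence on $1/\delta$. Part (b) also yields $\regret(T)\le64\kappa\bar C^2\,\EE G+2L$.

The condition in (b) holds whenever the corrupted rewards stay in the range $[-R-1,R+1]$ of the true ones. The original proof uses such a condition tacitly, since the lemma it takes from \citet{LMP} concerns rewards in $[0,1]$. Without a condition of this kind, a bound on $\cR_T$ that is polylogarithmic in $1/\delta$ is false (Proposition~\ref{prop:need}).
\end{remark}

\begin{remark}
When the variance bounds do not depend on the action, the same argument improves $C^2$ to $C^{3/2}$ in (b); see Proposition~\ref{prop:better}. Neither proposition is used in the proof of the theorem.
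\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

Put $\iota=2\log(8T/\delta)$ and $\rho_t=2\sqrt{\iota\Lambda_t}+\iota+1$, and note that $2\le L\le\min\{T,\iota\}$. Since $\log(8t^2T/\delta)\ge\iota/2$, the radii satisfy
\begin{equation}\label{eq:radii}
\rho_t+\iota+2\le\gamma_{t,\ell}/\sqrt d\le\kappa,\qquad 2^\ell\le\beta_{t,\ell}/\sqrt d\le2^\ell+\kappa .
\end{equation}
We use nothing else about them. Define the corruption received by estimator $\ell$, and the width of level $\ell$, by
\[
X_\ell=\sum_t\chi_{t,\ell}\,c_t,\qquad
w_{t,\ell}=\min\big\{1,\sqrt d\,\|\ab_{t,\ell}\|_{\bS_{t,\ell}^{-1}}\big\}.
\]
The played width is $w_t=w_{t,f(t)}$, and the mean width is $\bar w_t=\sum_{\ell\in[L]}p_\ell w_{t,\ell}$. Let $\cH_t$ be the $\sigma$-algebra of everything that happens before $f(t)$ is drawn. Both $c_t$ and $w_{t,\ell}$ are $\cH_t$-measurable.

The following three lemmas are proved in Appendix~\ref{app:lemmas}.

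\begin{lemma}[Leverage]\label{lem:lev}
For $0\le\ell\le L$ let $q_{t,\ell}=\|\xb_{t,\ell}\|^2_{\bS_{t+1,\ell}^{-1}}$. Then $q_{t,\ell}\le1$ and $\sum_{s\le t}q_{s,\ell}\le d\Lambda_t$. Moreover, $w_t^2\le2d\bar\sigma_t^2\,q_{t,f(t)}$.
\end{lemma}

\begin{lemma}[Estimation error]\label{lem:error}
For each $t\in[T]$ and $0\le\ell\le L$, with probability at least $1-2e^{-\iota}$,
\[
\|\bmu_{t,\ell}-\bmu^*\|_{\bS_{t,\ell}}\le\sqrt d\,(\rho_t+X_\ell).
\]
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Let $y_t\in[0,1]$ be $\cH_{t+1}$-measurable, let $\bar y_t=\EE[y_t\mid\cH_t]$, and let $x>0$. Each of the inequalities
$\sum_t\bar y_t\le2\sum_ty_t+2x$ and $\sum_ty_t\le2\sum_t\bar y_t+x$
holds with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cE$ be the event that the bound of Lemma~\ref{lem:error} holds for all $t$ and $\ell$, and that $\sum_t\bar w_t\le2\sum_tw_t+2\iota$. By Lemmas~\ref{lem:error} and~\ref{lem:sample},
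\[
\PP(\cE^c)\le\big(2T(L+1)+1\big)e^{-\iota}\le\delta L/(16T).
\]
Call a level $\ell\in[L]$ \emph{good} if $2^\ell\ge\bar C$ and $X_\ell\le\iota+2$, and \emph{bad} otherwise. By \eqref{eq:radii} and $X_0\le C$, on $\cE$ we have $\bmu^*\in\cC'_{t,\ell}=\cC_{t,\ell}$ for all $t$ and all good $\ell$. Levels $1$ and $2$ are bad because $\kappa>4$. Let $i<j$ be the two highest bad levels. We claim that
\begin{equation}\label{eq:path}
\cR_T\le128\,\kappa\,2^{i+j}\,G\qquad\text{on }\cE .
\end{equation}
If $j=L$, this is clear from $\cR_T\le2T\le2^L$. Otherwise $j+1$ is good, so $\kappa\le2^{j+1}$, and the first good level $k$ above $i$ satisfies $k\le i+2\le j+1$.

\smallskip
\noindent\emph{One round.} On $\cE$, every round satisfies
\begin{equation}\label{eq:round}
\reg_t\le2^{j+3}(w_t+w_{t,k}).
\end{equation}
Since $\reg_t\le2$, it suffices to check this without the truncation at $1$ in the widths. Write $\ell=f(t)$. If $\ell>j$, then $\bmu^*$ and $\bth_{t,\ell}$ both lie in $\cC'_{t,\ell}$, so
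\[
\reg_t\le\la\ab_t,\bth_{t,\ell}-\bmu^*\ra\le2\kappa\sqrt d\,\|\ab_t\|_{\bS_{t,\ell}^{-1}}.
\]
If $\ell\le j$, we use $\bmu^*\in\cC_{t,k}$ and then $\la\ab_{t,k},\bth_{t,\ell}\ra\le\la\ab_t,\bth_{t,\ell}\ra$ to get
\[
\reg_t\le\la\ab_{t,k},\bth_{t,k}\ra-\la\ab_t,\bmu^*\ra
\le\la\ab_{t,k},\bth_{t,k}-\bth_{t,\ell}\ra+\la\ab_t,\bth_{t,\ell}-\bmu^*\ra .
\]
As $\cC'_{t,j+1}$ is nonempty, each of $\bth_{t,k},\bth_{t,\ell},\bmu^*$ lies in some $\cC'_{t,h}$ with $h\le j+1$. All three are therefore within $2^{j+2}\sqrt d$ of $\bmu_{t,0}$ in the $\bS_{t,0}$-norm. Cauchy--Schwarz and $\bS_{t,0}\succeq\bS_{t,k},\bS_{t,\ell}$ now give \eqref{eq:round}.

\smallskip
\noindent\emph{One sum.} By Lemma~\ref{lem:lev}, Cauchy--Schwarz and $d^2\sum_t\bar\sigma_t^2\le G^2$,
\begin{equation}\label{eq:sum}
\sum_tw_t+\iota\le\Big(2d\sum_t\bar\sigma_t^2\Big)^{1/2}(Ld\Lambda_T)^{1/2}+\iota\le\rho_TG\le\kappa G .
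\end{equation}
Whatever the value of $k$, we have $w_{t,k}\le2^k\bar w_t\le2^{i+2}\bar w_t$. Hence $\sum_tw_{t,k}\le2^{i+3}\kappa G$ on $\cE$, and summing \eqref{eq:round} proves \eqref{eq:path}.

\smallskip
\noindent\emph{Part (a).} For $\ell\in[L]$ let $\xi_{t,\ell}=\chi_{t,\ell}/p_\ell-1$ and
\[
M_\ell=2\bar C+\sum_tc_t\,\xi_{t,\ell}\ \ge\ \bar C+X_\ell/p_\ell .
\]
Every bad level has $2^\ell\le M_\ell$, because either $2^\ell<\bar C$, or else $X_\ell\ge1$ and $p_\ell=2^{-\ell}$. Given $\cH_t$, each $\xi_{t,\ell}$ has mean $0$, and for $\ell\ne m$ the product $\xi_{t,\ell}\xi_{t,m}$ has mean $-1$, since $\chi_{t,\ell}\chi_{t,m}=0$. Martingale increments at different times are orthogonal, so
\[
\EE[M_\ell M_m]=4\bar C^2-\EE\sum_tc_t^2\le4\bar C^2\quad(\ell\ne m),\qquad
\EE\,2^{i+j}\le\sum_{\ell<m}\EE[M_\ell M_m]\le2L^2\bar C^2 .
\]
With \eqref{eq:path} and $G\ge1$, this gives $\EE[\cR_T/G]\le256\kappa L^2\bar C^2+2T\,\PP(\cE^c)\le257\kappa L^2\bar C^2$.

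\smallskip
\noindent\emph{Part (b).} Apply Lemma~\ref{lem:sample} to $y_t=\chi_{t,\ell}c_t/2$ with $x=\iota/2$. Outside an event of probability at most $Le^{-\iota/2}=\delta L/(8T)$, all levels have $X_\ell\le2p_\ell C+\iota$. Then every level with $2^\ell\ge\bar C$ is good, so $2^{i+j}\le\bar C^2/2$, and \eqref{eq:path} finishes the proof.
\end{proof}

\section{Conclusion and Future Work}

The regret of Multi-level weighted OFUL is governed by its two highest bad levels. The higher one fixes the confidence radius, and the lower one fixes how often a reliable level is drawn. Each contributes one factor of $C$. We have not treated the separate gap-dependent bound of \citet{ZZG}, and we do not know whether this algorithm admits a bound linear in $C$.

\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

In the first two proofs we fix $\ell$ and drop it from the subscripts of $\xb,\bS,\bmu$ and $q$.

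\subsection{Proof of Lemma~\ref{lem:lev}}

Let $u=\|\xb_t\|^2_{\bS_t^{-1}}$. The determinant formula for a rank-one update, used in both directions, gives
\[
\det\bS_{t+1}/\det\bS_t=1+u=1/(1-q_t).
\]
Thus $q_t<1$, $(1-q_t)u=q_t$ and $q_t\le\log(\det\bS_{t+1}/\det\bS_t)$. Since $\|\xb_s\|^2\le dA^2/(R+1)^2$, telescoping and the AM--GM inequality yield
\[
\sum_{s\le t}q_s\le d\log\frac{\operatorname{tr}\bS_{t+1}}{d\lambda}\le d\Lambda_t .
\]
Finally let $\ell=f(t)$. A minimum is at most any weighted average, and $d\bar\sigma_t^2\ge1$, so
\[
w_t^2=\min\{1,d\bar\sigma_t^2u\}\le q_t+(1-q_t)\,d\bar\sigma_t^2u=(1+d\bar\sigma_t^2)\,q_t\le2d\bar\sigma_t^2q_t .\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:error}}

Fix $\ub,\vb\in\RR^d$, and let $\eta$ be a real random variable with $\EE\eta=0$, $\EE\eta^2\le1$ and $|\eta|\,\|\vb\|\le1$. Choose $\alpha\in[0,1]$ with $\la\ub,\vb\ra=(2\alpha-1)\|\ub\|\|\vb\|$. Then
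\[
\|\ub+\eta\vb\|^2=\alpha\big(\|\ub\|+\eta\|\vb\|\big)^2+(1-\alpha)\big(\|\ub\|-\eta\|\vb\|\big)^2 .
\]
The function $\cosh\sqrt x=\sum_nx^n/(2n)!$ is convex on $[0,\infty)$. Also $\EE e^{\pm\eta\|\vb\|}\le e^{\|\vb\|^2}$, because $e^z\le1+z+z^2$ for $|z|\le1$. Therefore
\begin{equation}\label{eq:cosh}
\EE\cosh\|\ub+\eta\vb\|\le\max_\pm\,\EE\cosh\big(\|\ub\|\pm\eta\|\vb\|\big)\le e^{\|\vb\|^2}\cosh\|\ub\| .
\end{equation}

Now put $\eta_s=\epsilon_s(\ab_s)/\bar\sigma_s$ and $\nb_t=\sum_{s<t}\eta_s\xb_s$. Let $\cF_s$ be generated by the first $s-1$ rounds together with $\cD_s$, $\sigma_s(\cdot)$ and $f(s)$. Given $\cF_s$, the quantities $\nb_s,\xb_s,\bS_{s+1}$ are fixed, while $\eta_s$ has mean zero, variance at most $1$ and absolute value at most $\sqrt d$. For $0<\tau\le1/\sqrt d$, apply \eqref{eq:cosh} with $\ub=\tau\bS_{s+1}^{-1/2}\nb_s$ and $\vb=\tau\bS_{s+1}^{-1/2}\xb_s$. Since $\|\vb\|^2=\tau^2q_s\le1/d$ and $\bS_{s+1}\succeq\bS_s$,
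\[
\EE\Big[e^{-\tau^2q_s}\cosh\big(\tau\|\nb_{s+1}\|_{\bS_{s+1}^{-1}}\big)\,\Big|\,\cF_s\Big]\le\cosh\big(\tau\|\nb_s\|_{\bS_s^{-1}}\big).
\]
So $\exp(-\tau^2\sum_{s<t}q_s)\cosh(\tau\|\nb_t\|_{\bS_t^{-1}})$ has mean at most $1$. By Lemma~\ref{lem:lev} it follows that $\EE\exp(\tau\|\nb_t\|_{\bS_t^{-1}})\le2\exp(\tau^2d\Lambda_t)$. Take $1/\tau=\sqrt d\,(1+\sqrt{\Lambda_t/\iota})$. By Markov's inequality, with probability at least $1-2e^{-\iota}$,
\[
\|\nb_t\|_{\bS_t^{-1}}\le\tau d\Lambda_t+\iota/\tau\le\sqrt d\,\big(2\sqrt{\iota\Lambda_t}+\iota\big)=\sqrt d\,(\rho_t-1).
\]
It remains to take $\bS_t^{-1}$-norms in the identity
\[
\bS_t(\bmu_t-\bmu^*)=\nb_t-\lambda\bmu^*+\sum_{s<t}\frac{r_s(\ab_s)-r_s'(\ab_s)}{\bar\sigma_s}\,\xb_s .
\]
The second term contributes at most $\sqrt\lambda B=1\le\sqrt d$. The third contributes at most $\sqrt d\,X_\ell$, because its coefficients are at most $\sqrt d\,c_s$ in absolute value and $\|\xb_s\|_{\bS_t^{-1}}\le\sqrt{q_s}\le\chi_{s,\ell}$.\hfill$\square$

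\subsection{Proof of Lemma~\ref{lem:sample}}

On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp(\bar y_t/2-y_t)$ and $\exp(y_t-2\bar y_t)$ have mean at most $1$ given $\cH_t$. The product over $t$ of either therefore has mean at most $1$, and Markov's inequality applies.\hfill$\square$

\section{Two Complements to Theorem~\ref{thm:main}}

\begin{proposition}\label{prop:need}
For all large $L$, with $T=2^{L-1}$ and $\delta=2^{-L^2}$, there is an instance with $C=O(L^3)$ and $G=2\sqrt T$ on which $\cR_T=T-L$ with probability greater than $3\delta$.
\end{proposition}

\begin{proof}
Take $d=A=B=R=1$, $\mu^*=1$, no noise and $\sigma_t=0$. Then $\bar\sigma_t=2$ and $\kappa=O(L^2)$. In the first $L$ rounds let $\cD_t=\{1\}$, and let the adversary report the reward $-5\kappa$. Afterwards let $\cD_t=\{0,1\}$, with no corruption. Thus $C=L(5\kappa+1)/2$.

With probability at least $2^{-L(L+1)/2}>3\delta$, we have $f(t)=t$ for all $t\le L$. Each level then has $\Sigma_{L+1,\ell}=5/4$ and $\mu_{L+1,\ell}=-\kappa$, so its own interval contains only negative numbers. The global estimator lies in $[-5\kappa,0]$, and $\beta_{t,L}\ge2^L\ge4\kappa\sqrt{1+L/4}$ for large $L$, so $-\kappa\in\cC'_{L+1,L}$. Every $\cC_{L+1,\ell}$ is therefore a nonempty set of negative numbers, and the agent plays $0$. This changes no estimator, so the same reasoning applies in all later rounds.
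\end{proof}

\begin{proposition}\label{prop:better}
Suppose that $C,R=\Omega(1)$, that $c_t\le2$ for all $t$, and that each $\sigma_t(\cdot)$ is constant on $\cD_t$. Then $\cR_T=\tilde O(C^{3/2}G)$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Now $\bar\sigma_t$ is $\cH_t$-measurable. Apply Lemma~\ref{lem:sample} to $y_t=w_t^2/(2d\bar\sigma_t^2)$, whose sum is at most $Ld\Lambda_T$ by Lemma~\ref{lem:lev}. With probability at least $1-e^{-\iota}$, for all $k\in[L]$,
\[
\sum_t\frac{w_{t,k}^2}{2d\bar\sigma_t^2}\le2^k\sum_t\bar y_t\le2^{k+1}(Ld\Lambda_T+\iota).
\]
Cauchy--Schwarz then gives $\sum_tw_{t,k}=\tilde O(2^{k/2}G)$. On the event used for part (b) we have $2^j<\bar C$. If $j=L$, then $\cR_T\le2T<\bar C$. Otherwise $2^k<2\bar C$, and we sum \eqref{eq:round} using this estimate and \eqref{eq:sum}. The total failure probability is at most $3\delta L/(16T)+e^{-\iota}\le\delta$.
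\end{proof}

\end{document}
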